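# Exactly Invariant Learning in Polynomial Time for Every Finite Matrix Group

Claude

*Autonomous unpublished manuscript*

## Abstract

Many prediction tasks come with a known symmetry group, and one would like the learned model to respect it exactly. The group is usually described by a few generators and is far too large to enumerate. Existing polynomial-time methods either confine the model to a linear space of features or are designed for particular groups, such as groups of coordinate permutations. We remove both restrictions for finite groups acting linearly. From generating matrices with algebraic entries, we compute in expected polynomial time a map that is invariant at every input and sends almost every input to a point of its own orbit. The construction rests on a structural fact: every nontrivial finite matrix group moves some linear or quadratic form through an orbit of polynomial size. Consequently, for data with a density, any efficient distribution-free learner can be made exactly invariant with no additional samples. Group averaging and invariant kernel regression can also be approximated in polynomial time by exactly invariant predictors.

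## 1 Introduction

Symmetry is one of the most reliable forms of prior knowledge in machine learning. If the target is unchanged by a group $G$ of transformations, it is natural to require that the model satisfy $h(gx)=h(x)$ for every input $x$ and every $g\in G$. Averaging over the group meets this requirement and can reduce the risk substantially [14, 19]. It costs $|G|$ model evaluations, however, and two generators in dimension $d$ can already produce $d!$ elements.

Soleymani, Tahmasebi, Jegelka and Jaillet [17] asked whether exact invariance, good generalization and computational efficiency can be achieved together. They answered positively for Sobolev regression, and later treated infinite groups [18]. Their approach works in a linear space of features, where invariance under the generators is a system of linear equations. It does not apply to a general learner, such as one that outputs a neural network or a decision tree. Canonicalization does apply to general learners, but efficient canonicalizations have been designed one family of groups at a time. To our knowledge, the question has remained open when both the learner and the finite matrix group are arbitrary.

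In this paper, we answer it for all input distributions that have a density. Our approach removes the symmetry in stages. At each stage we find a linear or quadratic form with only polynomially many images under the current group. The input selects the image on which it scores highest, and only the stabilizer of the form remains to be handled.

Theoretically, the difficulty is to show that such forms exist and can be found from the generators. For coordinate permutations, a single coordinate will do. For general matrix groups, every nonzero linear form may have an orbit of superpolynomial size. We prove that degree two always suffices. The proof uses the classification of finite simple groups.

These results yield a procedure that wraps around an existing learner. It preserves sample complexity, and it approximates the full group average of a bounded model to mean squared error $\varepsilon$ with $O(1/\varepsilon)$ model evaluations. Its output is a deterministic function that is invariant on all of $\mathbb R^d$.

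## 2 Related Work

We group earlier methods by how they enforce the symmetry.

**Averaging and Augmentation.** The statistical gain from full averaging is quantified in [14, 19]. Small random subsets of the group give approximate symmetry and retain much of this gain [20, 21]. In contrast, a fixed averaging scheme that is exactly invariant on a sufficiently rich function class must use the whole group [20]. We use the same Monte Carlo average, and avoid the lower bound because our group elements depend on the input.

**Spectral Methods.** The algorithms of [17, 18] impose invariance inside a finite-dimensional feature space, at a cost polynomial in its dimension. They cover manifolds and infinite groups, which we do not. For finite linear groups, our results allow arbitrary learners and arbitrary bounded kernels, and need no spectral oracle.

**Canonicalization and Frames.** Frames [15] and learned canonicalizations [11] make any model invariant once a suitable equivariant map is supplied. The closest work is that of Aslan, Platt and Sheard [1], who use stabilizer chains to project onto a fundamental domain for any group of coordinate permutations. Our evaluation procedure is of the same kind, and our contribution is a chain that makes it efficient for every finite matrix group. Max filtering [5] is defined for general groups, but requires an optimization over the group that can be NP-hard. Topological obstructions to continuous canonicalization are given in [7].

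**Computation in Matrix Groups.** Stabilizer chains go back to Sims; see [16]. Beals and Babai [4] gave polynomial-time algorithms for the structure of finite matrix groups over number fields, and we call them as subroutines. Obtaining small permutation actions from normal subgroups and small conjugacy classes is a technique of that literature, which Lemma 2 follows. An abstract permutation action is not enough here, because the input vector must select a coset. We therefore have to realize the action on polynomials in the input.

## 3 Exact Invariance via Canonicalization

In this section, we fix the model, construct the canonicalization, and derive its consequences for learning.

### 3.1 Groups Given by Generators

Let $\mathbb K\subset\mathbb R$ be a number field of degree $e$, specified by a minimal polynomial and an isolating interval. The basic case is $\mathbb K=\mathbb Q$. We are given matrices that generate a nontrivial finite group $G\le \mathrm{GL}_d(\mathbb K)$. Write $N$ for the bit length of this description, and put $D=2de$.

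A function $h$ on $\mathbb R^d$ is *invariant* if $h(gx)=h(x)$ for all $g\in G$ and all $x$. A distribution on $\mathbb R^d$ is *generic* if it gives probability zero to the zero set of every nonzero quadratic form. Every distribution with a density on $\mathbb R^d$, or on the unit sphere, is generic.

### 3.2 Canonicalization via Score Chains

**Definition 1 (Score Chain).** A score chain consists of subgroups $G=G_0>G_1>\dots>G_J=\{I\}$, linear or quadratic forms $s_0,\dots,s_{J-1}$ over $\mathbb K$ with
$$G_{i+1}=\{g\in G_i: s_i\circ g=s_i\},$$
and sets $R_i$ of representatives for the cosets $G_{i+1}u$ in $G_i$. Its *length* is $J$ and its *width* is $\max_i|R_i|$.

Our main result is that narrow chains exist and can be found efficiently.

**Theorem 1.** *There are an absolute constant $C$ and a Las Vegas algorithm that, given the generators of $G$, computes in expected time $\mathrm{poly}(N)$ a score chain of length at most $d(d+3)/2$ and width at most $D^C$.*

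The proof is in Appendix A.1. Given a chain and an input $x$, put $x_0=x$, and for $i=0,\dots,J-1$ let
$$u_i=\arg\max_{u\in R_i}s_i(ux_i),\qquad x_{i+1}=u_ix_i. \tag{1}$$
Let $\mathcal E$ be the set of inputs for which the maximizer fails to be unique at some stage. For $x\notin\mathcal E$, put
$$\gamma(x)=u_{J-1}\cdots u_0,\qquad c(x)=\gamma(x)x,$$
and let $\Delta(x)$ be the smallest gap, over all stages, between the best and second-best scores. For $x\in\mathcal E$, put $c(x)=0$ and $\Delta(x)=0$.

**Theorem 2.** *For the chain of Theorem 1, the maps $c$ and $\Delta$ can be evaluated with $\mathrm{poly}(D)$ arithmetic operations and comparisons, and in polynomial bit complexity on rational inputs. Moreover:*

1. *The set $\mathcal E$ and the maps $c,\Delta$ are invariant. For $x\notin\mathcal E$, we have $c(x)\in Gx$ and $\gamma(gx)=\gamma(x)g^{-1}$.*
2. *The set $\mathcal E$ lies in the union of the zero sets of at most $J|G|^2$ nonzero quadratic forms. It is therefore null for every generic distribution.*
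3. *The map $\Delta$ is continuous, and $\gamma$ is locally constant outside $\mathcal E$.*

The proof is in Appendix A.2. Invariance holds at every input. Genericity is needed only to ensure that $c$ rarely discards information.

Finite precision suffices for this purpose. Suppose the coordinates of $X$ are independent and take no value with probability above $2^{-b}$. The Schwartz–Zippel lemma then gives $\Pr(X\in\mathcal E)\le 2J|G|^2 2^{-b}$, and $\log|G|$ is polynomial in $D$ by Lemma 1.

### 3.3 Learning via Canonicalization

Let $R_P(h)=\mathbb E_P\,\mathcal L(h(X),Y)$ for a nonnegative loss $\mathcal L$. For a real-valued model $h$ and independent uniform elements $g_1,\dots,g_m\in G$, define
$$\bar h(x)=\frac1{|G|}\sum_{g\in G}h(gx),\qquad h_m(x)=\frac1m\sum_{j=1}^m h\big(g_jc(x)\big). \tag{2}$$
The elements $g_j$ are drawn once and stored with the model.

**Theorem 3.** *The functions $h\circ c$ and $h_m$ are invariant for every $h$ and every choice of $g_1,\dots,g_m$. Suppose that $P$ has a generic input marginal.*

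1. *Let $P'$ be the law of $(c(X),Y)$. Then $R_P(h\circ c)=R_{P'}(h)$ for every $h$, and $R_P(f)=R_{P'}(f)$ for every invariant $f$.*
2. *For every $x\notin\mathcal E$, we have $\mathbb E(h_m(x)-\bar h(x))^2=\mathrm{Var}_g(h(gx))/m$.*
3. *If $(gX,Y)$ has law $P$ for every $g\in G$, then $\mathbb E R_P(h_1)=R_P(h)$. If also the loss is squared error and $R_P(h)<\infty$, then*
$$\mathbb E R_P(h_m)=R_P(\bar h)+\frac{R_P(h)-R_P(\bar h)}{m}.$$

The proof is in Appendix A.3. Part 1 is the standard observation that collapsing equivalent inputs to one representative preserves the risk of invariant predictors. It is used, for example, with a nonconstructive choice of representatives in [22]. Theorem 2 makes the collapse efficient.

Take any polynomial-time distribution-free learner for a class $\mathcal F$. Run it on the pairs $(c(X_i),Y_i)$ and compose its output with $c$. The result is an invariant polynomial-time learner with the same sample size, confidence and excess risk against the invariant members of $\mathcal F$. This covers agnostic learning and realizable learning of an invariant target.

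Some learners work only under one distribution, such as Gaussian inputs, and $P'$ may violate their assumptions. When $P$ is invariant, part 3 covers them as well: train on the original sample and return $h_1$.

### 3.4 Recovering the Gain of the Invariant Kernel

The same device recovers the benefit of using the symmetry during training. Let $k$ be a positive semidefinite kernel with $k(x,x)\le\kappa^2$, and define
$$\bar k(x,x')=\frac1{|G|^2}\sum_{g,g'}k(gx,g'x'),\qquad \hat k(x,x')=\frac1{m^2}\sum_{i,j}k\big(g_ic(x),g_jc(x')\big).$$
Given $n$ examples with label vector $y$, let $\bar f$ and $\hat f$ be the corresponding kernel ridge estimators with parameter $\lambda>0$. Thus $\bar f(x)=\bar k_x^\top(\bar K+n\lambda I)^{-1}y$, where $\bar K$ is the Gram matrix and $\bar k_x$ lists the kernel values between $x$ and the training inputs.

**Theorem 4.** *The estimator $\hat f$ is invariant. If $x$ and the training inputs lie outside $\mathcal E$, then*
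$$\mathbb E\big(\hat f(x)-\bar f(x)\big)^2\le\frac{4\|y\|^2}{nm}\left(\frac{\kappa^2}{\lambda}+\frac{\kappa^4}{\lambda^2}\right)^2 .$$

The proof is in Appendix A.4. For bounded labels and generic inputs, the fully averaged estimator is thus reproduced to mean squared error $\varepsilon$ by an exactly invariant one. The number of arithmetic operations and kernel evaluations is polynomial in $N$, $n$, $\kappa^2/\lambda$ and $1/\varepsilon$.

### 3.5 Necessity of the Ingredients

We close this section by explaining three features of the construction.

First, the exceptional set cannot be removed without a breakthrough. Let the symmetric group act on adjacency matrices. An efficient invariant map with $c(x)\in Gx$ for all $x$ would decide graph isomorphism in expected polynomial time.

Second, linear scores do not suffice, so degree two is optimal in Theorem 1. Appendix A.5 gives groups over $\mathbb Q(\sqrt2)$ in which every nonzero linear form has an orbit of size $d^{\Omega(\log\log d)}$.

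Third, canonicalizations cannot in general be continuous [7], but the final predictor can be. If $h$ is continuous, then $h_m$ is locally bounded, and Theorem 2 shows that $\min(1,\Delta/\tau)\,h_m$ is continuous and invariant for every $\tau>0$. For generic data, take $\tau$ to be the least value of $\Delta$ on $t$ fresh inputs. By exchangeability, the cutoff changes the prediction at a new input with probability at most $1/(t+1)$.

## 4 Algorithm

Algorithm 1, Symmetrization by COset REduction (SCORE), collects these steps.

> **Algorithm 1 (SCORE).**
> **Input:** generators of $G$, a training sample, a learner $\mathcal A$, and an integer $m$.
>
> 1. Set $G_0=G$ and $i=0$.
> 2. While $G_i\ne\{I\}$: find a form $s_i$ by Lemma 3, enumerate its orbit to obtain $R_i$ and the stabilizer $G_{i+1}$, and increase $i$.
> 3. Define $c$ by (1).
> 4. *Distribution-free version:* run $\mathcal A$ on the pairs $(c(X_j),Y_j)$ to obtain $h$, and return $h\circ c$.
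> 5. *Averaging version:* run $\mathcal A$ on the original sample to obtain $h$, draw $g_1,\dots,g_m$, and return $h_m$ from (2).

Steps 1–3 depend only on the group. Every element of $G$ factors uniquely as $u_{J-1}\cdots u_0$ with $u_i\in R_i$. Choosing the factors independently and uniformly therefore gives the uniform elements needed in step 5.

## 5 Concluding Remarks

For a finite matrix group and generic data, generators suffice to make any learner exactly invariant with polynomial overhead. We have not optimized the exponent $C$, and make no claim about practical running time. The bounds are polynomial in the exact description of the generators, which is long for a rotation of very large order. Extending Theorem 2 to compact groups of positive dimension, and to data supported on general submanifolds, remains open.

## References

[1] B. Aslan, D. Platt, D. Sheard. Group invariant machine learning by fundamental domain projections. NeurReps Workshop, PMLR, 2023.

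[2] L. Babai. Local expansion of vertex-transitive graphs and random generation in finite groups. STOC, 1991.

[3] L. Babai, R. Beals, D. Rockmore. Deciding finiteness of matrix groups in deterministic polynomial time. ISSAC, 1993.

[4] R. Beals, L. Babai. Las Vegas algorithms for matrix groups. FOCS, 1993.

[5] J. Cahill, J. Iverson, D. Mixon, D. Packer. Group-invariant max filtering. Foundations of Computational Mathematics, 2025.

[6] J. Dixon, B. Mortimer. *Permutation Groups*. Springer, 1996.

[7] N. Dym, H. Lawrence, J. Siegel. Equivariant frames and the impossibility of continuous canonicalization. ICML, 2024.

[8] K. Friedl, L. Rónyai. Polynomial time solutions of some problems in computational algebra. STOC, 1985.

[9] D. Gorenstein, R. Lyons, R. Solomon. *The Classification of the Finite Simple Groups, Number 3*. AMS, 1998.

[10] I. M. Isaacs. *Finite Group Theory*. AMS, 2008.

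[11] S.-O. Kaba, A. Mondal, Y. Zhang, Y. Bengio, S. Ravanbakhsh. Equivariance with learned canonicalization functions. ICML, 2023.

[12] P. Kleidman, M. Liebeck. *The Subgroup Structure of the Finite Classical Groups*. Cambridge University Press, 1990.

[13] V. Landazuri, G. Seitz. On the minimal degrees of projective representations of the finite Chevalley groups. Journal of Algebra, 1974.

[14] S. Mei, T. Misiakiewicz, A. Montanari. Learning with invariances in random features and kernel models. COLT, 2021.

[15] O. Puny et al. Frame averaging for invariant and equivariant network design. ICLR, 2022.

[16] Á. Seress. *Permutation Group Algorithms*. Cambridge University Press, 2003.

[17] A. Soleymani, B. Tahmasebi, S. Jegelka, P. Jaillet. Learning with exact invariances in polynomial time. ICML, 2025.

[18] A. Soleymani, B. Tahmasebi, P. Jaillet, S. Jegelka. Efficient learning and symmetry discovery under exact invariances. COLT, 2026.

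[19] B. Tahmasebi, S. Jegelka. The exact sample complexity gain from invariances for kernel regression. NeurIPS, 2023.

[20] B. Tahmasebi, M. Weber. Achieving approximate symmetry is exponentially easier than exact symmetry. ICLR, 2026.

[21] B. Tahmasebi, M. Weber, S. Jegelka. Data augmentation: A Fourier analysis perspective. COLT, 2026.

[22] R. Wang, M. Yi, Z. Chen, S. Zhu. Out-of-distribution generalization with causal invariant transformations. CVPR, 2022.

## Appendix A: Proofs

### A.1 Proof of Theorem 1

For a finite matrix group $H$, write $\mathbb K[H]$ for the linear span of its matrices. This algebra is semisimple by Maschke's theorem. All implied constants are absolute. We use the following published results.

**(T1) Matrix groups.** For a finite matrix group over a number field, given by generators, one can test membership and compute the order, the center, Sylow subgroups and a composition series in Las Vegas polynomial time [4]. One can also sample in polynomial time so that each element has at least half its uniform probability [2].

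Membership testing lets us prune any generating set to at most $\log_2|H|$ elements. It also gives normal closures, by adding conjugates until the subgroup is stable, and hence commutator subgroups. When an orbit has polynomial size, enumerating it gives coset representatives and Schreier generators for the stabilizer [16].

**(T2) Algebras.** The primitive central idempotents of a semisimple algebra over a number field can be computed in polynomial time [8].

**(T3) Subnormal subgroups** [10, Chapters 2 and 9]. A nilpotent subnormal subgroup of a finite group has a nilpotent normal closure. If $B/Z(B)$ is nonabelian simple, then $L=[B,B]$ is quasisimple, with $Z(L)=L\cap Z(B)$. Distinct subnormal quasisimple subgroups commute elementwise.

**(T4) Simple groups** [9, 12, 13]. Apart from finitely many groups, every nonabelian finite simple group is alternating or of Lie type.

- For $\nu\ge9$, a nontrivial complex projective representation of $A_\nu$ has degree at least $\nu-2$.
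- Let $T$ be of Lie type, with untwisted rank $r$, field parameter $q$ and characteristic $p$. Its nontrivial complex projective representations have degree at least $q^{\Omega(r)}$. Also $|T|\le q^{O(r^2)}$ and $|\mathrm{Out}(T)|\le q^{O(r)}$.
- If $r\ge9$, then $T$ is classical and its Schur multiplier has order prime to $p$. Its natural module has dimension $\nu\le2r+1$ over $\mathbb F_q$ or $\mathbb F_{q^2}$. The center of a Sylow $p$-subgroup lies in the product of at most two highest root subgroups. In particular, its elements are images of matrices $u$ with $\mathrm{rank}(u-I)\le4$ on the natural module.

We establish three lemmas. The first records size bounds; bounds as in part (a) are known from [3].

**Lemma 1.** *(a) We have $\log|G|\le\mathrm{poly}(D)$, and every element of $G$ has bit length $\mathrm{poly}(N)$.*

*(b) Let $W$ be a nonzero $\mathbb K$-space of dimension at most $d$. A finite group $A\le\mathrm{GL}(W)$ contained in a subfield of $\mathrm{End}(W)$ has order at most $D^2$.*

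*Proof.* (a) Regard $G$ as a subgroup of $\mathrm{GL}_{de}(\mathbb Q)$. The spans of words of increasing length grow strictly until they stabilize. Hence the rational span of $G$ has a basis $b_1,\dots,b_t$, with $t\le(de)^2$, consisting of words of length less than $t$.

This span is closed under the adjoint for a $G$-invariant rational inner product, so the trace form is nondegenerate on it. Thus $g\in G$ is determined by the numbers $\mathrm{tr}(gb_i)$. Each is rational and a sum of $de$ roots of unity, hence an integer in $[-de,de]$. Counting these vectors bounds $|G|$, and Cramer's rule bounds the bit length of $g$.

(b) The group $A$ is cyclic, and $W$ is a vector space over the cyclotomic field that $A$ generates. Hence Euler's function satisfies $\varphi(|A|)\le de$. Now use $\varphi(a)\ge\sqrt{a/2}$. ∎

The second lemma finds a small orbit of matrices under conjugation.

**Lemma 2.** *Let $H\le\mathrm{GL}(W)$ be finite and nonabelian, with $\dim W\le d$ and $\mathbb K[H]$ simple. In expected polynomial time one can find $M\in\mathrm{End}(W)$ whose orbit under conjugation by $H$ has size in $(1,D^{C_0}]$, where $C_0$ is an absolute constant.*

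*Proof.* Put $Z=Z(H)$. The center of $\mathbb K[H]$ is a field containing $Z$, so $|Z|\le D^2$.

Let $\rho$ be an irreducible constituent of $W\otimes_{\mathbb K}\mathbb C$, taken to be unitary. The induced homomorphism on the simple algebra $\mathbb K[H]$ is injective. Thus $\rho$ is faithful on $H$, has degree at most $d$, and maps $Z$ to scalars.

Compute a composition series descending from $H$ to $\{I\}$. Let $B$ be its last term not contained in $Z$, and let $B_1\le Z$ be the next term.

*Case 1: $B/B_1$ is cyclic.* Then $B$ is abelian, and its normal closure in $H$ is nilpotent by (T3). Let $E$ be the last term of the lower central series of this closure that is not contained in $Z$. Then $E$ is normal in $H$ and $[E,E]\le Z$. Put $A=Z(E)$.

Suppose first that $A\not\le Z$. If $\mathbb K[A]$ is a field, take a generator $M$ of $A$ outside $Z$. Its orbit is nontrivial and lies in $A$, which has at most $D^2$ elements.

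If $\mathbb K[A]$ is not a field, take a primitive idempotent $M$ of this commutative algebra. There are at most $d$ such idempotents, and $H$ permutes them. If $H$ fixed $M$, then $M$ would be a central idempotent of $\mathbb K[H]$ other than $0$ and $I$, contradicting simplicity.

Suppose next that $A\le Z$. For each $a\in E\setminus Z$ there is $b\in E$ with $b^{-1}ab=az$ for some $z\in Z\setminus\{I\}$. Since $\rho(z)$ is a scalar different from $1$, taking traces gives $\mathrm{tr}\,\rho(a)=0$. Representatives of distinct cosets of $E\cap Z$ in $E$ therefore have orthogonal images under the trace inner product. It follows that $|E|\le d^2|Z|\le D^4$, and any generator of $E$ outside $Z$ serves as $M$.

*Case 2: $B/B_1$ is nonabelian simple.* Then $Z(B)=B_1$. By (T3), $L=[B,B]$ is quasisimple and subnormal in $H$, with $Z(L)\le Z$. The simple group $T=L/Z(L)$ has a nontrivial projective representation of degree at most $d$, obtained from $\rho$.

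Let $L_1,\dots,L_t$ be the distinct conjugates of $L$ in $H$, and choose $a_i\in L_i\setminus Z(L_i)$. Every $a_j$ with $j\ne i$ commutes with $L_i$, whereas $a_i$ does not. So no $a_i$ lies in the span of the others, and $t\le d^2$.

Consequently, if $a\in L$ has image $\bar a\ne1$ in $T$, its conjugacy class in $H$ satisfies
$$1<|a^H|\le d^2\,|Z(L)|\,\big|\bar a^{\mathrm{Aut}(T)}\big|\le D^4\big|\bar a^{\mathrm{Aut}(T)}\big|. \tag{3}$$
It remains to find $a$ for which the last orbit has size $D^{O(1)}$. By (T4), there are three possibilities.

- *$T$ has bounded order, or is of Lie type with $r\le8$.* Then $|T|\le D^{O(1)}$, and any generator of $L$ outside $Z(L)$ works.

- *$T$ is of Lie type with $r\ge9$.* Since $p\nmid|Z(L)|$, a Sylow $p$-subgroup $U$ of $L$ maps isomorphically onto one of $T$. Take any nonidentity $a\in Z(U)$. There are at most $q^{16\nu}$ matrices of size $\nu\times\nu$ and rank at most four over $\mathbb F_{q^2}$. Hence
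$$|\bar a^{\mathrm{Aut}(T)}|\le|\mathrm{Out}(T)|\,q^{16\nu}\le q^{O(r)}\le d^{O(1)}.$$

- *$T=A_\nu$ with $\nu\ge13$.* Here $\nu\le d+2$. Choose $\ell\in\{\nu-8,\dots,\nu-3\}$ coprime to $6$. Permutations with one $\ell$-cycle, one $3$-cycle and all other points fixed are even. Their proportion in $A_\nu$ is
$$\frac{2}{3\ell\,(\nu-3-\ell)!}\ge\frac1{180\nu}.$$
Their $\ell$-th powers are $3$-cycles, and the $3$-cycles form an $\mathrm{Aut}(T)$-invariant set of size at most $\nu^3$. So for a nearly uniform $g\in L$, the element $a=g^\ell$ works with probability $\Omega(1/d)$.

The algorithm need not identify $T$. It tries the generators of $L$, the generators of the center of a Sylow $p$-subgroup for each prime $p\le D$, and the powers $g,\dots,g^d$ of a random $g\in L$. These primes suffice, because an element of order $p$ in $\mathrm{GL}_{de}(\mathbb Q)$ forces $p-1\le de$.

Each candidate is checked by enumerating its orbit, stopping once the size exceeds $D^{C_0}$. For a large enough absolute $C_0$, inequality (3) shows that a round succeeds with probability $\Omega(1/d)$. We repeat until one does. ∎

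The matrix from Lemma 2 need not give a useful score: if it is skew-symmetric, then $x^\top Mx$ vanishes identically. The third lemma shows that this obstruction disappears after at most four applications.

**Lemma 3.** *Given a nontrivial finite group $\Gamma\le\mathrm{GL}_d(\mathbb K)$, one can find in expected polynomial time a linear or quadratic form whose $\Gamma$-orbit has size in $(1,D^{4C_0+2}]$.*

*Proof.* By (T2), find a primitive central idempotent $\pi$ of $\mathbb K[\Gamma]$ such that $\Gamma$ acts nontrivially on $W=\pi\mathbb K^d$. Let $H_0$ be the image of $\Gamma$ in $\mathrm{GL}(W)$. Then $\mathbb K[H_0]$ is simple. It suffices to find a form $s$ on $W$, since $s\circ\pi$ has an orbit of the same size.

For $H\le H_0$, let $Q(H)$ be the space of $H$-invariant quadratic forms on $W$. It is computed by linear algebra from the generators. Let $\mathcal C(H)$ be the algebra of operators commuting with $H$.

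For the analysis, fix an $H_0$-invariant inner product on $W$ defined over $\mathbb K$. Both $\mathbb K[H]$ and $\mathcal C(H)$ are closed under adjoints, and $Q(H)$ is identified with the self-adjoint part of $\mathcal C(H)$. We need three observations.

(i) *If $Q(H)=Q(H_0)$, then $\mathbb K[H]$ is simple.* A central idempotent of $\mathbb K[H]$ commutes with its own adjoint, so it is self-adjoint. It lies in $\mathcal C(H)$, and hence in $\mathcal C(H_0)$ by hypothesis. It is therefore a central idempotent of $\mathbb K[H_0]$, and equals $0$ or $I$.

(ii) *We have $\dim\mathcal C(H)\le4\dim Q(H)$.* Extending scalars to $\mathbb R$ preserves both dimensions. The algebra becomes a direct sum of algebras $M_a(\mathbb R)$, $M_a(\mathbb C)$ and $M_a(\mathbb H)$, with conjugate transposition as the adjoint. Their real dimensions are $a^2$, $2a^2$ and $4a^2$. Their self-adjoint parts have dimensions $a(a+1)/2$, $a^2$ and $2a^2-a$, so the inequality holds in each summand.

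(iii) *The dimension of $\mathcal C(H)$ is a multiple of that of $\mathcal C(H_0)$.* Since $\mathbb K[H_0]$ is simple, $\mathcal C(H_0)\cong M_a(F)$ for a division algebra $F$. Let $\epsilon$ be its first diagonal matrix unit. The algebra $\mathcal C(H)$ contains all the matrix units, so $\dim\mathcal C(H)=a^2\dim(\epsilon\,\mathcal C(H)\,\epsilon)$. The space $\epsilon\,\mathcal C(H)\,\epsilon$ is a left vector space over $F$, which proves the claim.

Starting from $j=0$, apply the first applicable rule below.

1. If $Q(H_j)\ne Q(H_0)$, return a form in $Q(H_j)\setminus Q(H_0)$. Its orbit is nontrivial and has size at most $[H_0:H_j]$.
2. If $H_j$ is abelian, then $\mathbb K[H_j]$ is a field by (i), and $|H_j|\le D^2$. Return any linear form not fixed by $H_0$. Its orbit has size at most $|H_0|\le D^2[H_0:H_j]$.
3. Otherwise, (i) allows us to apply Lemma 2 to $H_j$. Let $H_{j+1}$ be the centralizer in $H_j$ of the resulting matrix $M$, and increase $j$.

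Each use of rule 3 has index at most $D^{C_0}$. It also strictly enlarges the commuting algebra, because $M\in\mathcal C(H_{j+1})\setminus\mathcal C(H_j)$. If rule 1 does not apply at step $j$, then (iii) and (ii) give
$$(j+1)\dim\mathcal C(H_0)\le\dim\mathcal C(H_j)\le4\dim Q(H_j)=4\dim Q(H_0)\le4\dim\mathcal C(H_0).$$
Hence $j\le3$. The procedure therefore stops with $j\le4$ and $[H_0:H_j]\le D^{4C_0}$. ∎

**Restatement of Theorem 1.** *A score chain of length at most $d(d+3)/2$ and width at most $D^C$ can be computed in expected time $\mathrm{poly}(N)$.*

*Proof.* Put $C=4C_0+2$. While $G_i$ is nontrivial, apply Lemma 3 to obtain $s_i$. Enumerating its orbit gives $R_i$ and generators of $G_{i+1}$.

The form $s_i$ is fixed by $G_{i+1}$ but not by $G_i$. So the fixed subspace grows strictly at each stage, inside the direct sum of the spaces of linear and quadratic forms. That sum has dimension $d(d+3)/2$, which bounds $J$.

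The only data passed between stages is a pruned generating set, consisting of at most $\log_2|G|$ elements of $G$. By Lemma 1, its bit length is bounded by one fixed polynomial in $N$. Every stage thus takes expected time $\mathrm{poly}(N)$. ∎

### A.2 Proof of Theorem 2

*Proof.* Evaluating (1) requires at most $JD^C$ scores. Every vector that occurs has the form $gx$ with $g\in G$, so Lemma 1 controls the bit lengths. Signs in $\mathbb K$ can be determined in polynomial time. This proves the complexity claims.

For part 1, run (1) on $x$ and on $x'=gx$. Suppose that $x_i'=a_ix_i$ with $a_i\in G_i$, as holds for $i=0$ with $a_0=g$.

For each $u\in R_i$, there is a unique $\sigma(u)\in R_i$ with $ua_i\in G_{i+1}\sigma(u)$, and $\sigma$ is a permutation of $R_i$. Since $G_{i+1}$ fixes $s_i$,
$$s_i(ux_i')=s_i(\sigma(u)x_i).$$
The two runs therefore have the same multiset of scores, and hence the same gap. Either both stop at a tie, or their maximizers satisfy $\sigma(u_i')=u_i$.

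In the latter case, $a_{i+1}=u_i'a_iu_i^{-1}$ lies in $G_{i+1}$ and $x_{i+1}'=a_{i+1}x_{i+1}$, which continues the induction. If no tie occurs, then $\gamma(gx)\,g\,\gamma(x)^{-1}=a_J=I$. Part 1 follows.

For part 2, a tie at stage $i$ means that $s_i(ugx)=s_i(u'gx)$ for some $g\in G$ and distinct $u,u'\in R_i$. The forms $s_i\circ u$ and $s_i\circ u'$ are distinct, because $u$ and $u'$ lie in different cosets of the stabilizer. So $x$ is a zero of a nonzero form $s_i\circ a-s_i\circ b$ with $a,b\in G$. There are at most $J|G|^2$ such forms, and the linear ones may be squared.

For part 3, a strict maximizer remains the maximizer under small perturbations. Near a point outside $\mathcal E$, all choices are therefore constant and all gaps are continuous. Now let $x\in\mathcal E$ have its first tie at stage $i$. The earlier choices are constant near $x$, so the gap at stage $i$ is continuous there and vanishes at $x$. This gap bounds $\Delta$ from above, and hence $\Delta$ is continuous at $x$. ∎

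### A.3 Proof of Theorem 3

*Proof.* Both functions depend on $x$ only through $c(x)$, so they are invariant.

The first identity of part 1 is the definition of $P'$. For the second, $c(X)\in GX$ almost surely, so $f(c(X))=f(X)$ almost surely for every invariant $f$.

For $x\notin\mathcal E$, the elements $g_j\gamma(x)$ are independent and uniform in $G$. Hence $h_m(x)$ is the mean of $m$ independent copies of $h(gx)$. This proves part 2.

Under the hypothesis of part 3, the same fact gives
$$\mathbb E R_P(h_1)=\mathbb E_g\mathbb E_P\,\mathcal L(h(gX),Y)=R_P(h).$$
For squared error, put $V=\mathbb E_P\mathrm{Var}_g(h(gX))$. The bias–variance decomposition gives $\mathbb E R_P(h_m)=R_P(\bar h)+V/m$. Taking $m=1$ shows that $V=R_P(h)-R_P(\bar h)$. ∎

### A.4 Proof of Theorem 4

*Proof.* The estimator depends on $x$ only through $c(x)$, so it is invariant.

Let $\phi$ be a feature map of $k$. Then $\bar k$ and $\hat k$ have feature maps $\bar\phi(x)=\mathbb E_g\phi(gx)$ and $\hat\phi(x)=\frac1m\sum_j\phi(g_jc(x))$, both of norm at most $\kappa$. In particular, both kernels are positive semidefinite.

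As in Appendix A.3, $\mathbb E\|\hat\phi(x)-\bar\phi(x)\|^2\le\kappa^2/m$ outside $\mathcal E$. Each relevant value of $\hat k-\bar k$ therefore has root mean square at most $2\kappa^2/\sqrt m$.

Put $\bar A=\bar K+n\lambda I$ and $\hat A=\hat K+n\lambda I$. Their inverses have norm at most $1/(n\lambda)$, and
$$\hat f(x)-\bar f(x)=(\hat k_x-\bar k_x)^\top\hat A^{-1}y+\bar k_x^\top\hat A^{-1}(\bar K-\hat K)\bar A^{-1}y.$$
We have $\|\bar k_x\|\le\kappa^2\sqrt n$. The root mean squares of $\|\hat k_x-\bar k_x\|$ and $\|\hat K-\bar K\|_F$ are at most $2\kappa^2\sqrt{n/m}$ and $2\kappa^2n/\sqrt m$, respectively. Minkowski's inequality gives
$$\Big(\mathbb E(\hat f(x)-\bar f(x))^2\Big)^{1/2}\le\frac{2\|y\|}{\sqrt{nm}}\left(\frac{\kappa^2}{\lambda}+\frac{\kappa^4}{\lambda^2}\right).\qquad∎$$

### A.5 Linear Scores Do Not Suffice

Take the real Clifford algebra with anticommuting generators $e_1,\dots,e_\nu$ satisfying $e_i^2=1$. It has dimension $d=2^\nu$. Let $G$ be generated by left multiplication by the elements $(e_i-e_{i+1})/\sqrt2$. For $\nu\ge4$, this is a double cover of $S_\nu$ defined over $\mathbb Q(\sqrt2)$.

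A lift of a $3$-cycle has the form $t=\pm(e_i-e_j)(e_j-e_l)/2$. It satisfies $t+t^{-1}=\mp1$, so it does not have eigenvalue $1$. The stabilizer of a nonzero linear form therefore has an image $H\le S_\nu$ containing no $3$-cycle.

We apply Bochert's argument [6]. Let $B$ be a smallest set of points whose pointwise stabilizer in $H$ is trivial, and suppose that $|B|>\nu/2$. The complement of $B$ is smaller, so some nonidentity $a\in H$ is supported in $B$. Pick a point $\alpha$ moved by $a$. By minimality, some nonidentity $b\in H$ fixes $B\setminus\{\alpha\}$ pointwise, and it must move $\alpha$. The supports of $a$ and $b$ meet only in $\alpha$, so their commutator is a $3$-cycle, a contradiction.

Hence $|B|\le\nu/2$ and $|H|\le\nu!/\lceil\nu/2\rceil!$. Every nonzero linear form thus has an orbit of size at least $\lceil\nu/2\rceil!=d^{\Omega(\log\log d)}$. ∎
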